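# A contraction algorithm using two inertial extrapolations for variational inclusions with uniformly continuous monotone mappings

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the self-adaptive contraction algorithm with two inertial terms proposed by Suantai, Cholamjiak, Inkrong and Kesornprom for the inclusion $0\in A(x)+f(x)$ in a Hilbert space, where $A$ is maximally monotone and $f$ is monotone. Their theorem requires a Lipschitz continuous $f$ and summable inertial parameters. Assuming that a solution exists, we prove that the same algorithm, with no line search, converges weakly for every uniformly continuous $f$, although its stepsizes may tend to zero. If the contraction coefficient is replaced by its positive part, uniform continuity on bounded sets is enough. Summability is weakened to an explicit bound on the upper limits of the inertial parameters, which is best possible apart from the case of equality. For $\alpha$-Hölder mappings, the best residual among $N$ iterates is $o(N^{-\alpha/2})$. In convex minimization, the version with the positive part needs only a gradient that is continuous and bounded on bounded sets.

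*Key words and phrases.* variational inclusion problem, uniformly continuous mapping, self-adaptive stepsize, inertial method, weak convergence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $A:H\to2^H$ is maximally monotone and $f:H\to H$ is monotone. The variational inclusion problem (VIP) asks for

$$x^*\in H\quad\text{with}\quad 0\in A(x^*)+f(x^*).\tag{1.1}$$

We write $\Phi$ for its solution set and $J^A_\lambda=(I+\lambda A)^{-1}$ for the resolvent.

For $f=0$, the basic method is the proximal point algorithm [15]. In 2001, Alvarez and Attouch [1] added an inertial term and proved weak convergence for nondecreasing inertial parameters with supremum below $1/3$. Attouch and Cabot [3] later combined inertia with relaxation. In 2018, Zhang and Wang [19] carried the projection and contraction method (see [9]) over to (1.1), with stepsizes tied to the Lipschitz constant of $f$. In 2021, Hieu et al. [10] used stepsizes computed from the iterates instead.

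In 2024, Suantai et al. [17] brought these ideas together:

$$\begin{aligned}
w_k&=x_k+\eta_k(x_k-x_{k-1})+\delta_k(x_{k-1}-x_{k-2}),\\
y_k&=J^A_{\lambda_k}(w_k-\lambda_kf(w_k)),\\
d_k&=w_k-y_k-\lambda_k(f(w_k)-f(y_k)),\\
x_{k+1}&=w_k-\gamma\beta_kd_k,\qquad \beta_k=\frac{\langle w_k-y_k,d_k\rangle}{\|d_k\|^2},
\end{aligned}\tag{1.2}$$

where $\gamma\in(0,2)$, $\mu\in(0,1)$ and

$$\lambda_{k+1}=\begin{cases}\min\left\{\dfrac{\mu\|w_k-y_k\|}{\|f(w_k)-f(y_k)\|},\lambda_k\right\}&\text{if }f(w_k)\ne f(y_k),\\ \lambda_k&\text{otherwise.}\end{cases}\tag{1.3}$$

Their Theorem 3.1 gives weak convergence when $\Phi\neq\emptyset$, $f$ is Lipschitz continuous, and $\{\eta_k\}$, $\{\delta_k\}$ are nonnegative and summable. Lipschitz continuity keeps $\lambda_k$ away from zero, and their proof depends on this.

Beyond the Lipschitz case, the established tool is a line search, as in Tseng [18] and, recently, Atenas et al. [2]. See also Babu et al. [4] for a non-Lipschitz contraction-type method with one inertial term, and Zhang [20] for rates of Tseng's method with Hölder mappings. Among methods without a line search, those of Malitsky [11] and Ou et al. [13] treat variational inequalities with locally Lipschitz mappings. Oikonomidis et al. [12] allow locally Hölder gradients in finite-dimensional convex minimization. Bach and Levy [5] allow nonsmooth mappings, but estimate a gap function at averaged iterates.

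In this paper, we keep (1.2)–(1.3) and weaken both hypotheses. For $\eta,\delta\ge0$ with $s=\eta+\delta<1$, put

$$\Gamma(\eta,\delta)=\frac{2(1-s)^2}{1-s+2s^2+2\delta}.\tag{1.4}$$

We prove weak convergence to a solution whenever $\Phi\ne\emptyset$, $f$ is uniformly continuous, and the nonnegative inertial parameters satisfy $\gamma<\Gamma(\limsup\eta_k,\limsup\delta_k)$. Since $\Gamma(0,0)=2$, this contains the theorem of [17]. With $\beta_k$ replaced by its positive part, $f$ need only be uniformly continuous on bounded sets. This covers every continuous monotone $f$ in finite dimensions.

To our knowledge, this is the first proof of weak convergence under the rule (1.3) for an arbitrary modulus of continuity. It cannot be obtained from a positive lower bound on the stepsizes, because none exists in general (Example 4.1). Instead, we observe that the residual is small whenever the stepsize decreases. We then show that a resolvent residual cannot become large between two decreases, however far apart they are.

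Section 2 contains the tools, including the estimate just described. Section 3 proves the convergence theorem and a rate. Section 4 tests the hypotheses on examples, Section 5 treats convex minimization, and Section 6 concludes.

## 2. Preliminaries and lemmas

The graph of $T:H\to2^H$ is denoted by $G(T)$. If $T$ is maximally monotone, then $J_1^T$ and $I-J_1^T$ are nonexpansive on $H$. Hence

$$R(x)=\|x-J_1^T(x)\|$$

is $1$-Lipschitz and vanishes exactly at the zeros of $T$. Since $y=J_1^T(y+v)$ for $(y,v)\in G(T)$, we have

$$R(x)\le\|x-y\|+\|v\|\qquad\text{for all }x\in H,\ (y,v)\in G(T).\tag{2.1}$$

The first four lemmas are standard; see [6].

**Lemma 2.1.** *A continuous monotone mapping $f:H\to H$ is maximally monotone. The sum of two maximally monotone mappings is maximally monotone if the domain of one meets the interior of the domain of the other. A maximally monotone mapping with bounded domain has a zero.*

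**Lemma 2.2.** *(Demiclosedness principle) If $S:H\to H$ is nonexpansive, $x_k\rightharpoonup x$ and $x_k-Sx_k\to0$, then $Sx=x$.*

**Lemma 2.3.** *Suppose that nonnegative sequences satisfy $a_{k+1}\le(1+b_k)a_k-s_k+b_k$ with $\sum b_k<\infty$. Then $\{a_k\}$ converges and $\sum s_k<\infty$.*

**Lemma 2.4.** *(Opial) Let $\emptyset\ne C\subset H$. If $\lim\|x_k-x\|$ exists for every $x\in C$ and all weak sequential cluster points of $\{x_k\}$ lie in $C$, then $\{x_k\}$ converges weakly to a point of $C$.*

The next lemma is our main tool. It concerns steps of the type used by Solodov and Svaiter [16], and its constants depend neither on the number of steps nor on their common scale. The proof compares a path with its own time shift, a device from the theory of contraction semigroups [8, 14].

**Lemma 2.5.** *Let $T$ be maximally monotone and $\kappa\ge1$. Suppose that*

$$z_{j+1}=z_j-t_jv_j,\qquad (y_j,v_j)\in G(T),\qquad 0\le j<n,$$

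*where $0<t_i\le\kappa t_j$ for all $i,j$. Put $\sigma_j=\max\{\|z_j-y_j\|,\|z_{j+1}-y_j\|\}$ and $\sigma=(\sum_{j<n}\sigma_j^2)^{1/2}$. Then*

$$R(z_n)\le12R(z_0)+18\kappa^{1/4}\sigma.$$

*Proof.* We may assume $n\ge1$. Let $\ell=\sum t_j$ and divide $[0,\ell]$ into consecutive intervals of lengths $t_j$. On the $j$-th interval, let $z(t)$ move affinely from $z_j$ to $z_{j+1}$, and put

$$y(t)=y_j,\qquad v(t)=v_j,\qquad \zeta(t)=\|z(t)-y(t)\|.$$

On that interval $z'=-v$, $\zeta\le\sigma_j$ and $\|v\|\le2\sigma_j/t_j$. Therefore

$$\int_0^\ell\zeta\|v\|\,dt\le2\sigma^2,\qquad \|\zeta\|_{L^2}\|v\|_{L^2}\le2\sqrt\kappa\,\sigma^2.\tag{2.2}$$

For $(p,u)\in G(T)$, monotonicity gives

$$\langle v,z-p\rangle\ge\langle u,y-p\rangle-\zeta\|v\|\ge\langle u,z-p\rangle-\sigma\|u\|-\zeta\|v\|.$$

Thus, on every interval $[a,b]\subset[0,\ell]$ of length at most $1$,

$$\|z(b)-p\|^2+2\int_a^b\langle u,z(t)-p\rangle\,dt\le\|z(a)-p\|^2+2\sigma\|u\|+4\sigma^2.\tag{2.3}$$

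*Step 1: the beginning of the path.* Take $p=J_1^T(z_0)$ and $u=z_0-p$, and write $R_0=R(z_0)$. Let $m$ be the maximum of $\|z(t)-p\|$ on $[0,\min\{1,\ell\}]$. By (2.3),

$$m^2\le R_0^2+2R_0m+2\sigma R_0+4\sigma^2.$$

Hence $(m-R_0)^2\le(2R_0+2\sigma)^2$, and so

$$\|z(t)-z_0\|\le4R_0+2\sigma,\qquad 0\le t\le\min\{1,\ell\}.\tag{2.4}$$

If $\ell\le1$, the lemma follows because $R$ is $1$-Lipschitz. Assume from now on that $\ell>1$.

*Step 2: the time shift.* Fix $h\in[0,1]$. Since $\langle v(t+h)-v(t),y(t+h)-y(t)\rangle\ge0$, for almost every $t\in[0,\ell-h]$ we have

$$\frac{d}{dt}\|z(t+h)-z(t)\|^2\le2\big(\|v(t+h)\|+\|v(t)\|\big)\big(\zeta(t+h)+\zeta(t)\big).$$

By the Cauchy–Schwarz inequality and (2.2), the integral of the right side is at most $16\sqrt\kappa\,\sigma^2$. Together with (2.4), this yields

$$\|z_n-z(\ell-h)\|\le B:=4R_0+6\kappa^{1/4}\sigma,\qquad 0\le h\le1.\tag{2.5}$$

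*Step 3: the end of the path.* Take $p=J_1^T(z_n)$ and $u=z_n-p$, and write $R_n=R(z_n)$. Applying (2.3) on $[\ell-1,\ell]$ and using (2.5), we get

$$R_n^2+2(R_n^2-R_nB)\le(R_n+B)^2+2\sigma R_n+4\sigma^2.$$

As $\sigma\le B/6$, it follows that $2R_n^2\le\frac{13}{3}R_nB+\frac{10}{9}B^2$. This forces $R_n\le3B$. □

## 3. Main results

We use the following conditions.

**Condition (i)** $\Phi\ne\emptyset$.

**Condition (ii)** $f$ is monotone and uniformly continuous on bounded sets.

**Condition (iii)** $A$ is maximally monotone.

**Condition (iv)** The numbers $\bar\eta=\limsup\eta_k$ and $\bar\delta=\limsup\delta_k$ satisfy $\bar\eta+\bar\delta<1$ and $\gamma<\Gamma(\bar\eta,\bar\delta)$.

**Condition (v)** Either $\sup_x\|f(x)\|/(1+\|x\|)<\infty$, or the truncated version of the algorithm below is used.

**Algorithm 3.1.** *Choose $\gamma\in(0,2)$, $\mu\in(0,1)$, $\lambda_1>0$, nonnegative sequences $\{\eta_k\}$, $\{\delta_k\}$, and $x_{-1},x_0,x_1\in H$. For $k\ge1$, compute $x_{k+1}$ and $\lambda_{k+1}$ from (1.2) and (1.3), with $\beta_k=1$ if $d_k=0$. In the truncated version, $\beta_k$ is replaced by $\max\{\beta_k,0\}$.*

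**Remark 3.1.** By subdividing segments, one sees that a uniformly continuous mapping on $H$ has at most linear growth. For such a mapping, Condition (v) holds without truncation. In the same way, Condition (ii) implies

**Condition (ii′)** $f$ is monotone, continuous and bounded on bounded sets.

**Remark 3.2.** For $\gamma=1$, Condition (iv) reads $3\bar\eta+5\bar\delta<1$. The value $\Gamma(\eta,0)$ is the known bound for the relaxed inertial proximal algorithm with constant parameters; see [3]. Here the sequences $\{\eta_k\}$ and $\{\delta_k\}$ need not be monotone or convergent.

From now on, $T=A+f$, which is maximally monotone by Lemma 2.1, and $R$ refers to this $T$. The letter $C$ denotes constants independent of the iteration indices. Put

$$r_k=\|w_k-y_k\|,\quad e_k=\|f(w_k)-f(y_k)\|,\quad v_k=d_k/\lambda_k,\quad g_k=\gamma\beta_kd_k.$$

In both versions of the algorithm, the definitions give

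$$v_k\in T(y_k),\quad \|v_k\|\le\frac{r_k}{\lambda_k}+e_k,\quad \langle g_k,w_k-y_k\rangle=\frac{\|g_k\|^2}{\gamma},\quad \|g_k\|\le\gamma r_k.\tag{3.1}$$

We call $k$ a *drop* if $\lambda_{k+1}<\lambda_k$, that is, if $\lambda_ke_k>\mu r_k$. We also set

$$\nu=\frac{1+\mu}{2},\qquad \mathcal K=\{k:\lambda_ke_k>\nu r_k\}.$$

Every element of $\mathcal K$ is a drop.

**Lemma 3.1.** *The following statements hold.*

*(a) If $k$ is a drop, then $\|v_k\|\le(1+1/\mu)e_k$.*

*(b) $\sum_{k\in\mathcal K}\lambda_k<\infty$.*

*(c) If $k\notin\mathcal K$, then $\frac12\le\beta_k\le\frac1{1-\nu}$ and $\|g_k\|\ge\frac{\gamma(1-\nu)}2r_k$.*

*Proof.* Part (a) follows from (3.1). For $k\in\mathcal K$ we have $\lambda_{k+1}<(\mu/\nu)\lambda_k$. Since $\{\lambda_k\}$ is nonincreasing, this gives (b).

Let $k\notin\mathcal K$. The case $r_k=0$ is immediate. Otherwise $\|d_k\|\ge(1-\nu)r_k>0$, and

$$2\langle w_k-y_k,d_k\rangle=r_k^2+\|d_k\|^2-\lambda_k^2e_k^2\ge\|d_k\|^2.$$

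Hence $1/2\le\beta_k\le r_k/\|d_k\|$, and (c) follows. □

The next lemma removes both inertial terms by a change of variables. Its weights $c_k$ are a two-step analogue of those of Attouch and Cabot [3].

**Lemma 3.2.** *Assume Conditions (i), (ii′) and (iii)–(v). Then there are $c\ge1$ and, for all large $k$, numbers $c_k\in[1,c]$ and points $z_k$ such that*

$$z_{k+1}=z_k-c_kg_k.\tag{3.2}$$

*Moreover, with $\sigma_k=\max\{\|z_k-y_k\|,\|z_{k+1}-y_k\|\}$:*

*(a) $\lim\|x_k-x^*\|$ exists for each $x^*\in\Phi$, and $\{w_k\}$, $\{y_k\}$, $\{e_k\}$ are bounded;*

*(b) $x_k-z_k\to0$, $\sum r_k^2<\infty$, $\sum\sigma_k^2<\infty$ and $\sum_{k\in\mathcal K}r_k<\infty$.*

*Proof.* Choose $\eta>\bar\eta$ and $\delta>\bar\delta$ with $s=\eta+\delta<1$ and $\gamma<\Gamma(\eta,\delta)$. Choose $k_0$ such that $\eta_k\le\eta$ and $\delta_k\le\delta$ for $k\ge k_0$, and let $c=1/(1-s)$. The contraction principle in the supremum norm gives a sequence $\{c_k\}_{k\ge k_0-1}\subset[1,c]$ with

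$$c_k=1+\eta_{k+1}c_{k+1}+\delta_{k+2}c_{k+2}.\tag{3.3}$$

Put $\Delta_k=x_k-x_{k-1}$, so that

$$\Delta_{k+1}=\eta_k\Delta_k+\delta_k\Delta_{k-1}-g_k.\tag{3.4}$$

For $k\ge k_0$, define

$$z_k=x_k+(c_{k-1}-1)\Delta_k+\delta_kc_k\Delta_{k-1}.$$

By (3.3), $z_{k+1}-z_k=c_k(\Delta_{k+1}-\eta_k\Delta_k-\delta_k\Delta_{k-1})$, which is (3.2). Also,

$$z_k-w_k=\big(\eta_k(c_k-1)+\delta_{k+1}c_{k+1}\big)\Delta_k+\delta_k(c_k-1)\Delta_{k-1}.$$

With $p=\eta(c-1)+\delta c$ and $q=\delta(c-1)$, we obtain

$$\|z_k-w_k\|\le p\|\Delta_k\|+q\|\Delta_{k-1}\|.\tag{3.5}$$

Let $b=p+q=c(s^2+\delta)$. Then $c+2bc=2/\Gamma(\eta,\delta)$, so there is $\varepsilon>0$ with

$$c+2bc+\varepsilon c+\varepsilon\le2/\gamma.\tag{3.6}$$

Fix $x^*\in\Phi$. From (3.5) and Young's inequality,

$$2c_k\|g_k\|\|z_k-w_k\|\le c_kbc\|g_k\|^2+p\|\Delta_k\|^2+q\|\Delta_{k-1}\|^2.$$

Expanding the square in (3.2) and using (3.1), we therefore get

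$$\begin{aligned}\|z_{k+1}-x^*\|^2\le{}&\|z_k-x^*\|^2+p\|\Delta_k\|^2+q\|\Delta_{k-1}\|^2\\&+c_k(c+bc-2/\gamma)\|g_k\|^2-2c_k\langle g_k,y_k-x^*\rangle.\end{aligned}\tag{3.7}$$

Since $\eta_k+\delta_k+1/c\le1$, convexity and (3.4) give

$$\|\Delta_{k+1}\|^2\le\eta_k\|\Delta_k\|^2+\delta_k\|\Delta_{k-1}\|^2+c\|g_k\|^2.$$

By (3.3), the quantity $Q_k=c_{k-1}\|\Delta_k\|^2+\delta_kc_k\|\Delta_{k-1}\|^2$ thus satisfies

$$Q_{k+1}\le Q_k-\|\Delta_k\|^2+cc_k\|g_k\|^2.\tag{3.8}$$

Set $E_k=\|z_k-x^*\|^2+(b+\varepsilon)Q_k+q\|\Delta_{k-1}\|^2$. Combining (3.6)–(3.8), we have

$$E_{k+1}\le E_k-\varepsilon\big(\|\Delta_k\|^2+\|g_k\|^2\big)-2c_k\langle g_k,y_k-x^*\rangle.\tag{3.9}$$

If $\beta_k\ge0$, the last term is nonpositive, because $\langle v_k,y_k-x^*\rangle\ge0$.

Suppose that $\beta_k<0$ for infinitely many $k$. These indices lie in $\mathcal K$, so $\lambda_k\to0$, and $f$ has linear growth by Condition (v). By (3.5), $\|w_k-x^*\|\le C\sqrt{E_k}$. Hence, for $k\in\mathcal K$ with $k\ge k_0$,

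$$\nu r_k<\lambda_ke_k\le C\lambda_k\big(1+\sqrt{E_k}+r_k\big).$$

For large $k\in\mathcal K$ this gives $r_k\le C\lambda_k(1+\sqrt{E_k})$. The last term of (3.9) is then at most

$$2c\gamma r_k\big(r_k+\|w_k-x^*\|\big)\le C\lambda_k(1+E_k).$$

In all cases, Lemmas 2.3 and 3.1(b) show that $\{E_k\}$ converges and $\sum(\|\Delta_k\|^2+\|g_k\|^2)<\infty$. Consequently $Q_k\to0$, $x_k-z_k\to0$, $\lim\|x_k-x^*\|$ exists, and $\{w_k\}$ is bounded. Since $x^*=J^A_{\lambda_k}(x^*-\lambda_kf(x^*))$,

$$\|y_k-x^*\|\le\|w_k-x^*\|+\lambda_1\|f(w_k)-f(x^*)\|.$$

Thus $\{y_k\}$ and $\{e_k\}$ are bounded, which proves (a).

Finally, $r_k\le C\lambda_k$ on $\mathcal K$ and $r_k\le C\|g_k\|$ off $\mathcal K$. Also $\sigma_k\le\|z_k-w_k\|+r_k+c\|g_k\|$. Part (b) now follows from (3.5) and Lemma 3.1(b). □

**Theorem 3.1.** *Under Conditions (i)–(v), the iterates of Algorithm 3.1 satisfy*

$$\|x_k-J_1^{A+f}(x_k)\|\to0$$

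*and converge weakly to a point of $\Phi$. In particular, under Conditions (i), (iii) and (iv), this holds:*

*(a) for the original algorithm, if $f$ is monotone and uniformly continuous on $H$;*

*(b) for the truncated version, if $H$ is finite-dimensional and $f$ is monotone and continuous.*

*Proof.* By Lemma 3.2, $\{w_k\}$ and $\{y_k\}$ are bounded and $r_k\to0$. Condition (ii) therefore gives $e_k\to0$. We claim that $R(z_k)\to0$.

If $\lim\lambda_k>0$, then $v_k\to0$ by (3.1), and (2.1) gives $R(z_k)\le\sigma_k+\|v_k\|\to0$.

Suppose that $\lambda_k\to0$. Then there are infinitely many drops. For large $k$, let $i=i(k)$ be the last drop before $k$, so that $i(k)\to\infty$. By (2.1) and Lemma 3.1(a),

$$R(z_{i+1})\le\sigma_i+(1+1/\mu)e_i.$$

No index $j$ with $i<j<k$ is a drop. For these indices, $j\notin\mathcal K$ and $\lambda_j=\lambda_{i+1}$, so (3.2) becomes

$$z_{j+1}=z_j-t_jv_j,\qquad t_j=\gamma c_j\beta_j\lambda_{i+1}.$$

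By Lemma 3.1(c), the $t_j$ are positive and their ratios are at most $\kappa=2c/(1-\nu)$. Applying Lemma 2.5 to $z_{i+1},\dots,z_k$, we obtain

$$R(z_k)\le12\big(\sigma_i+(1+1/\mu)e_i\big)+18\kappa^{1/4}\Big(\sum_{j>i}\sigma_j^2\Big)^{1/2}.$$

The right side tends to zero, which proves the claim.

Since $x_k-z_k\to0$, we have $R(x_k)\to0$. By Lemma 2.2, every weak sequential cluster point of $\{x_k\}$ lies in $\Phi$. Lemmas 3.2(a) and 2.4 give weak convergence. Statement (a) follows from Remark 3.1, and (b) from the compactness of closed balls. □

Rockafellar's localization argument [15] now describes the case without solutions.

**Corollary 3.1.** *Under Conditions (ii)–(v), the sequence $\{x_k\}$ is bounded if and only if $\Phi\ne\emptyset$.*

*Proof.* If $\Phi\neq\emptyset$, boundedness follows from Theorem 3.1. Conversely, let $\{x_k\}$ be bounded. Then so are $\{w_k\}$ and $\{f(w_k)\}$. For a fixed $(a,u)\in G(A)$ we have $\|y_k-a\|\le\|w_k-a\|+\lambda_1\|f(w_k)+u\|$, so $\{y_k\}$ is bounded as well.

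Let $D$ be the closed ball about $0$ of radius $1+\sup_k\max\{\|x_k\|,\|y_k\|\}$, with normal cone $N_D$. By Lemma 2.1, $A+N_D$ is maximally monotone and $A+N_D+f$ has a zero. Replacing $A$ by $A+N_D$ does not change the iterates, so they converge weakly to such a zero. The limit lies in the interior of $D$ and hence belongs to $\Phi$. □

We next show that the algorithm adapts to the modulus of continuity without knowing it.

**Theorem 3.2.** *Assume Conditions (i)–(v). Let $D$ be a ball containing all $w_k$ and $y_k$, and put*

$$\omega(t)=\sup\{\|f(x)-f(y)\|:x,y\in D,\ \|x-y\|\le t\},\qquad \varrho_N=\min_{1\le k\le N}r_k.$$

*Then $\varrho_N=o(N^{-1/2})$ and*

$$\min_{1\le k\le N}\operatorname{dist}\big(0,(A+f)(y_k)\big)\le\frac{\varrho_N}{\lambda_1}+\Big(1+\frac2\mu\Big)\omega(\varrho_N).$$

*If $f$ is $\alpha$-Hölder on bounded sets, where $0<\alpha\le1$, the right side is $o(N^{-\alpha/2})$.*

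*Proof.* The first assertion follows from $\frac N2\varrho_N^2\le\sum_{k>N/2}r_k^2\to0$.

Choose $j\le N$ with $r_j=\varrho_N$. If $r_j=0$, then $v_j=0$, so assume $r_j>0$. If no drop precedes $j$, then $\lambda_j=\lambda_1$. Otherwise $\lambda_j=\mu r_i/e_i$, where $i$ is the last drop before $j$. Since $r_i\ge r_j$, subdividing the segment from $w_i$ to $y_i$ gives

$$e_i\le\lceil r_i/r_j\rceil\,\omega(r_j)\le2(r_i/r_j)\,\omega(r_j),$$

and so $r_j/\lambda_j\le2\omega(r_j)/\mu$. In both cases, the estimate follows from $\|v_j\|\le r_j/\lambda_j+\omega(r_j)$. □

## 4. Examples

Except in Example 4.3, we take $\eta_k=\delta_k=0$. Complex spaces are regarded as real Hilbert spaces. In dimension one, the original algorithm has $\beta_kd_k=w_k-y_k$ whenever $d_k\neq0$.

**Example 4.1** (The stepsizes may tend to zero). Let $H=\mathbb R$, $A=0$ and $f(x)=\operatorname{sgn}(x)\sqrt{|x|}$. Take $\gamma=1$, $\mu=1/4$, $x_1=1$ and $\lambda_1=3/4$. By induction, $\lambda_k=\frac34\sqrt{x_k}$ and $x_{k+1}=y_k=x_k/4$. Thus $\{\lambda_k\}$ is even summable, although $f$ is uniformly continuous.

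**Example 4.2** (Condition (v) cannot be omitted). Let $H=\mathbb R$, $A=0$, $f(x)=x^3$, $\gamma=3/2$ and $\mu=9/10$, and use the original algorithm. Put $a_k=\lambda_kx_k^2$. If $a_k\ge2$, then $x_{k+1}=(1-\frac32a_k)x_k$ and

$$a_{k+1}=\Big(\frac32a_k-1\Big)^2\min\Big\{a_k,\frac{\mu}{a_k^2-3a_k+3}\Big\}\ge2,$$

because $(\frac32a-1)^2\ge\frac94(a^2-3a+3)$ for $a\ge2$. Hence $a_1\ge2$ implies $|x_{k+1}|\ge2|x_k|$ for all $k$.

**Example 4.3** (The bound $\Gamma$ cannot be increased). Let $\eta_k=\eta$, $\delta_k=\delta$, $s=\eta+\delta<1$ and $\gamma>\Gamma(\eta,\delta)$. Take $H=\mathbb C$, $f=0$, $Ax=i\theta x$ with $\theta>0$, and $\lambda_1=1$. Then $x_{k+1}=mw_k$, where $m=1-\gamma i\theta/(1+i\theta)$. The sequence $x_k=e^{k\tau}$ is generated by the algorithm if

$$e^\tau=m\big(1+\eta(1-e^{-\tau})+\delta(e^{-\tau}-e^{-2\tau})\big).$$

Taking logarithms near $\tau=\theta=0$, we can write this equation as

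$$(1-s)\tau+\frac{s+s^2+2\delta}{2}\tau^2+O(\tau^3)=-i\gamma\theta+\Big(\frac{\gamma^2}2-\gamma\Big)\theta^2+O(\theta^3).$$

The implicit function theorem gives a solution $\tau=-i\gamma\theta/(1-s)+O(\theta^2)$. Its real part satisfies

$$(1-s)\operatorname{Re}\tau=\gamma\Big(\frac{\gamma}{\Gamma(\eta,\delta)}-1\Big)\theta^2+O(\theta^3).$$

This is positive for small $\theta$, and then $|x_k|\to\infty$.

**Example 4.4** (Condition (ii′) is not enough in Theorem 3.1). Let $H=\mathbb C\times L^2([0,1];\mathbb C)$ and $A(a,\psi)=(ia,i\xi\psi)$, where $\xi$ is the variable in $[0,1]$. Take $\gamma=1$, $\mu=1/2$ and $x_1=(1,1)$. We first prescribe the values of $f$ along the iteration, and then construct a smooth monotone $f$ of linear growth with these values. All $O$-terms have absolute constants and are uniform in $\xi$.

*The iteration.* Stage $n\ge1$ consists of $\lceil1/l_n\rceil$ iterations with stepsize $l_n$, where $l_1=\lambda_1$ is small. We prescribe $f(w_k)=f(y_k)=0$, with one exception in each stage. At the last point $y_k=(a,\psi)$ of stage $n$, denoted by $y^{(n)}$, we prescribe

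$$f(y^{(n)})=(0,u_n),\qquad u_n=\psi/(1+il_n\xi).$$

Every iteration of the stage except the last is $x_{k+1}=y_k=(I+l_nA)^{-1}x_k$. In the last one,

$$w_k-y_k=l_nAy_k,\qquad d_k=l_n\big(Ay_k+(0,u_n)\big).$$

Suppose that $l_n\le\epsilon$ and that, at the start of the stage, both components have modulus within $\epsilon$ of $1$ everywhere. Then, in the last iteration,

$$\|Ay_k\|^2=\tfrac43+O(\epsilon),\qquad \|u_n\|^2=1+O(\epsilon),\qquad \langle Ay_k,(0,u_n)\rangle=O(\epsilon).$$

So $\beta_k=\frac47+O(\epsilon)$ and $l_{n+1}/l_n=3^{-1/2}+O(\epsilon)$. For a small fixed $\epsilon$, we get $\beta_k\in[\frac12,1]$ and $l_{n+1}\le\frac23l_n$. The whole stage multiplies the two components by $e^{-i+O(l_n)}$ and $e^{-i\xi+O(l_n)}$, respectively.

The accumulated errors are $O(l_1)$, so by induction the supposition holds at every stage if $l_1$ is small enough. Stage $n+1$ therefore starts at a point

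$$\big(e^{-in+\alpha_n},\,e^{-in\xi+\rho_n(\xi)}\big),$$

where $\{\alpha_n\}$ converges and $\rho_n=\rho+O(l_n)$ for some function $\rho=O(l_1)$. The first component does not converge, so $\{x_k\}$ has no weak limit. Moreover, $u_n=e^{-in\xi+\rho}+O(l_n)$. By Bessel's inequality and $\sum l_n^2<\infty$, there is $M$ such that

$$\sum_n\langle\psi,u_n\rangle^2\le M\|\psi\|^2\qquad\text{for all }\psi.\tag{4.1}$$

*Separation.* Fix $n$. The second component of $y^{(n)}$ has inner product $\|u_n\|^2$ with $u_n$. Let $\psi$ be the second component of any other $w_k$ or $y_k$.

- In an earlier stage, $\psi=e^{-it\xi}+O(l_1)$ for some $t\le n-1$. Hence $\langle\psi,u_n\rangle=\frac{\sin(n-t)}{n-t}+O(l_1)\le\sin1+O(l_1)$, whereas $\|u_n\|^2=1+O(l_1)$.
- In stage $n$, $\psi=(1+il_n\xi)^mu_n$ with $m\ge2$ and $ml_n\le2$. The binomial expansion of $\operatorname{Re}(1+il_n\xi)^m$ is alternating, and its terms decrease in size from the quadratic one onward. It is therefore less than $1$ for $\xi>0$, and $\langle\psi,u_n\rangle<\|u_n\|^2$.
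- At the start of stage $n+1$, $\psi=\big(1-\beta l_n+i(2-\beta)l_n\xi+O(l_n^2)\big)u_n$ with $\beta\in[\frac12,1]$. Thus $|\psi|\le(1-l_n/4)|u_n|$. This estimate holds at the end of every stage, and resolvent steps do not increase the modulus. So the bound persists at all later points.

Hence there is $b_n\in[\frac12,\|u_n\|^2)$ with $\langle\psi,u_n\rangle\le b_n$ for all these $\psi$.

*The mapping.* Choose smooth nondecreasing functions $\chi_n$ equal to $0$ on $(-\infty,b_n]$ and to $1$ on $[\|u_n\|^2,\infty)$. Define

$$f(a,\psi)=\Big(0,\ \sum_n\chi_n(\langle\psi,u_n\rangle)\,u_n\Big).$$

By (4.1) and $\|u_n\|\le1$, only finitely many terms are nonzero on any ball of radius $1/4$. So $f$ is smooth and monotone, and it takes the prescribed values. Since $0\le\chi_n(t)\le2|t|$, inequality (4.1) and its dual form $\|\sum a_nu_n\|^2\le M\sum a_n^2$ give $\|f(x)\|\le2M\|x\|$. In particular, $0\in\Phi$. Conditions (i), (ii′) and (iii)–(v) all hold, but $\{x_k\}$ does not converge weakly.

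## 5. Application to convex minimization

Consider the problem

$$\min_{x\in H}F(x),\qquad F=F_1+F_2,\tag{5.1}$$

where $F_1:H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, and $F_2:H\to\mathbb R$ is convex and continuously differentiable. This is (1.1) with $A=\partial F_1$ and $f=\nabla F_2$. Here $T=\partial F$ and

$$y_k=\operatorname{prox}_{\lambda_kF_1}\big(w_k-\lambda_k\nabla F_2(w_k)\big).$$

Bello Cruz and Nghia [7] proved weak convergence of the forward-backward method using a line search and uniform continuity of the gradient on bounded sets. Algorithm 3.1 needs neither.

**Theorem 5.1.** *Suppose that (5.1) has a solution, $\nabla F_2$ is bounded on bounded sets, and Conditions (iv) and (v) hold. Then $\{x_k\}$ converges weakly to a minimizer of $F$.*

*Proof.* Lemma 3.2 applies. For large $k$, put $t_k=\gamma c_k\beta_k\lambda_k$ if $k\notin\mathcal K$, and $t_k=0$ otherwise. By Lemma 3.1, $\sum t_k$ and $\sum\lambda_k$ converge or diverge together.

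Fix $x^*\in\Phi$ and a ball $D$ containing $x^*$ and all $y_k$. By (3.2),

$$\|z_{k+1}-p\|^2-\|z_k-p\|^2=\|z_{k+1}-y_k\|^2-\|z_k-y_k\|^2-2c_k\langle g_k,y_k-p\rangle.$$

By Lemma 3.2(b) and $\|g_k\|\le\gamma r_k$, there is therefore a summable nonnegative sequence $\{\epsilon_k\}$ such that

$$\|z_{k+1}-p\|^2\le\|z_k-p\|^2-2t_k\langle v_k,y_k-p\rangle+\epsilon_k\qquad\text{for all }p\in D.\tag{5.2}$$

*Case 1: $\sum\lambda_k<\infty$.* There are infinitely many drops $i$, and $v_i$ is bounded along them by Lemmas 3.1(a) and 3.2(a). Monotonicity gives $\langle v_j,y_j-y_i\rangle\ge\langle v_i,y_j-y_i\rangle\ge-C$. Taking $p=y_i$ in (5.2), we get

$$\sup_{k\ge i}\|z_k-y_i\|^2\le\sigma_i^2+\sum_{j\ge i}(2Ct_j+\epsilon_j).$$

The right side tends to zero along the drops, so $\{z_k\}$ is a Cauchy sequence. Hence $x_k$, $w_k$ and $y_k$ converge strongly to the same point $\bar x$. Continuity gives $e_k\to0$, so $v_i\to0$ along the drops. By (2.1), $R(\bar x)=0$, that is, $\bar x\in\Phi$.

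*Case 2: $\sum\lambda_k=\infty$.* Taking $p=x^*$ in (5.2) and using the subgradient inequality, we obtain

$$\sum_jt_j\big(F(y_j)-F(x^*)\big)<\infty.$$

For large $k$, let $m=m(k)$ be the largest index with $\sum_{j=m}^{k-1}t_j\ge1$. Then $m(k)\to\infty$. Let $i=i(k)$ minimize $F(y_j)$ over $m\le j<k$. We have

$$F(y_i)-F(x^*)\le\sum_{j\ge m}t_j\big(F(y_j)-F(x^*)\big)\to0.$$

For $i\le j<k$, the choice of $i$ gives $\langle v_j,y_j-y_i\rangle\ge F(y_j)-F(y_i)\ge0$. Thus (5.2) with $p=y_i$ yields

$$\|z_k-y_i\|^2\le\sigma_i^2+\sum_{j\ge i}\epsilon_j\to0.$$

So $x_k-y_{i(k)}\to0$, and $\{y_{i(k)}\}$ is a minimizing sequence. Since $F$ is weakly lower semicontinuous, every weak sequential cluster point of $\{x_k\}$ is a minimizer. Lemmas 3.2(a) and 2.4 finish the proof. □

## 6. Conclusions

For solvable monotone inclusions, the algorithm of [17] converges weakly when Lipschitz continuity is weakened to uniform continuity and summability is weakened to Condition (iv). Its truncated version needs uniform continuity only on bounded sets. For convex minimization, that version needs only a continuous gradient that is bounded on bounded sets. Each iteration still uses one resolvent and two values of $f$. We have not settled the equality case $\gamma=\Gamma(\bar\eta,\bar\delta)$, and we do not claim that the rate in Theorem 3.2 is optimal.
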